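# The Forecast Cutoff of Koopman Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman Kernel Regression (KKR) forecasts a nonlinear system with a linear time-invariant (LTI) predictor whose $D$ eigenvalues are drawn at random from the unit disk. Its kernel converges at the Monte Carlo rate and its generalization bound does not involve $D$, which suggests that the draw costs little. We show that it imposes a sharp limit on the forecast horizon, independent of the dynamics. With uniform sampling and a fixed ridge parameter, the regularized LTI fit follows a trajectory for $\sqrt{D\log D}$ steps and then fails, although its modes span every trajectory of length $D$. The transition has width $\sqrt{D\log\log D}$ and a Gaussian profile. Boundary-biased sampling gives a longer, explicit horizon and a stable profile. Consequently, under uniform sampling with $H\ll D\ll H^2$, accurate $H$-step forecasts require a normalized RKHS norm of at least $\exp((1-o(1))H^2/(4D))$, for every base kernel and training algorithm.

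## 1 Introduction

An LTI predictor replaces the integration of nonlinear dynamics by one evaluation of a lifting map $z(\cdot)$, followed by a linear rollout

$$\hat y_t=\sum_{j=1}^D\mu_j^t\,z_j(x_0),\qquad t=0,\dots,H.\tag{1}$$

Bevanda et al. [1] learn the lifting map in a reproducing kernel Hilbert space (RKHS) and avoid estimating the eigenvalues $\mu_j$ altogether. They sample them, uniformly on the unit disk or with a bias toward its boundary. Their kernel converges at rate $D^{-1/2}$, and their generalization bound is of order $BH/\sqrt N$ for $N$ trajectories and RKHS norm $B$. They leave the efficiency of spectral sampling open.

Any $D\ge H+1$ distinct eigenvalues reproduce every output trajectory exactly. The coefficients may be enormous, however, and a regularized method cannot use them. We determine how many steps $D$ sampled eigenvalues actually support. The answer is a *cutoff*: the error rises from negligible to total within a window much shorter than the horizon. We find its location, width and limiting shape, and deduce a lower bound on $B$.

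Section 2 formulates the problem and reviews earlier work. Section 3 states the cutoff theorem, Section 4 applies it to KKR and its guarantees, and Section 5 compares sampling schemes. Proofs are in the supplementary material.

**Notation.** For $|\mu|<1$ put $u(\mu)=1-|\mu|^2$. Trajectories are vectors in $\ell^2=\ell^2(\{0,1,\dots\})$, with standard basis $\mathbf e_t$, and $\Pi_H$ projects onto the times $t\le H$. The positive semidefinite order is $\preceq$. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the parameter $\beta$ below.

## 2 Problem Statement and Related Work

### 2.1 Problem Statement

**Assumption 1 (Spectral sampling).** The eigenvalues $\mu_1,\dots,\mu_D$ are i.i.d. and independent of the data. Their law is rotation invariant, with $\mathbb P(u(\mu_j)\le x)=x^\beta$ for $x\in[0,1]$ and a fixed $\beta\in(0,1]$.

The case $\beta=1$ is the uniform law used in [1]. The cases $\beta<1$ model boundary-biased sampling.

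Let $\Gamma:\mathbb C^D\to\ell^2$ have the *modes* $(\mu_j^t)_{t\ge0}$ as columns. The regularized LTI fit of an output trajectory $y=(y_0,\dots,y_H)$ solves

$$\min_{z\in\mathbb C^D}\ \|y-\Pi_H\Gamma z\|^2+\gamma\|z\|^2.\tag{2}$$

The fitted trajectory is $\hat y=S^H_\gamma y$ and the minimum equals $\langle y,(I-S_\gamma^H)y\rangle$, where

$$S_\gamma^H=\Sigma_H(\Sigma_H+\gamma I)^{-1},\qquad \Sigma_H=\Pi_H\Gamma\Gamma^*\Pi_H .$$

We write $S_\gamma$ when $H=\infty$. KKR reduces to (2), trajectory by trajectory, when its base Gram matrix is the identity. Section 4 treats general base kernels. Our goal is to describe the error $\mathbb E|y_t-\hat y_t|^2$ as a function of $t$.

### 2.2 Related Work

**Sampled spectra.** Korda and Mezić [2] show that sufficiently rich sets of eigenvalues give universal predictors on non-recurrent domains. Random feature and least squares theory [3, 4] gives sufficient sample sizes. For uniform sampling, the criterion of [4] makes $\Sigma_H$ comparable to its mean once $D\ge CH^2\log H$. This certifies a horizon of order $\sqrt{D/\log D}$, while counting dimensions only limits the horizon to $D$.

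**Memory of linear recurrences.** The diagonal of $S_\gamma$ is the memory curve of a diagonal linear recurrence with readout noise. Related curves are studied in [5]. The closest predecessor of our work is by Ballarin, Grigoryeva and Ortega [6]. They derive an approximate decay law for Krylov directions from the moduli of a circular-law spectrum and support it by simulation. Equation (3) below is in the spirit of their heuristic. Orvieto et al. [7] observe that moving random eigenvalues toward the circle improves reconstruction. We know of no earlier proof of the cutoff location, and no earlier prediction of its window or profile.

**Vandermonde matrices.** Extreme singular values have been bounded for separated nodes in the disk [8] and for random nodes on the circle [9]. Exponential rates are studied in [10], and constrained potential theory gives root asymptotics for related discrete problems [11, 12]. These estimates do not reach the precision needed here. At fixed $\gamma$, a loss of any fixed power of $D$ already changes the leading constant of the horizon.

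Our proof uses Onsager's smearing of point charges [13], with variable radii as in Coulomb gas theory [14], and the classical description of spans of modes by Blaschke products [15].

## 3 The Forecast Cutoff

### 3.1 Active Eigenvalues

**Definition 1 (Horizon and window).** Put $b=D^{1/(1+\beta)}$ and $L=\log(b/\gamma)$, and let $U$ solve

$$D\int_0^U\log\frac1{1-x}\,d(x^\beta)=L.\tag{3}$$

An eigenvalue is *active* if $u(\mu)\le U$. Define

$$t_*=DU^\beta,\qquad w=\frac{t_*}{\sqrt L},\qquad \sigma=\begin{cases}\sqrt{D\log L},&\beta=1,\\ b,&\beta<1.\end{cases}$$

Throughout, we assume $U\le1/2$ and $L\ge L_0$ for a large constant $L_0(\beta)$. This allows every ridge from a small multiple of $b$ down to one exponentially small in $D$. Limits refer to arbitrary sequences of such pairs $(D,\gamma)$ with $L\to\infty$, for example $D\to\infty$ with $\gamma$ fixed.

Equation (3) gives

$$L\asymp DU^{1+\beta}=t_*U,\qquad t_*=b\Big(\frac{1+\beta}{\beta}L\Big)^{\beta/(1+\beta)}(1+O(U)).\tag{4}$$

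In particular, $w=o(\sigma)$ and $\sigma=o(t_*)$.

Let $\Gamma_0$ consist of the active columns of $\Gamma$, whose expected number is $t_*$. The key estimate compares the regularized determinant of all modes with the unregularized determinant of the active ones.

**Lemma 1 (Determinant comparison).** If $|\log(\gamma'/\gamma)|\le2\sqrt L$, then

$$\Delta(\gamma'):=\log\frac{\det(I+\Gamma^*\Gamma/\gamma')}{\det(\Gamma_0^*\Gamma_0/\gamma')}\quad\text{satisfies}\quad \Delta(\gamma')\ge0,\qquad\mathbb E\Delta(\gamma')\le Ct_*.$$

It follows that regularization essentially discards the inactive eigenvalues.

**Theorem 1 (Effective predictor).** Let $P$ be the orthogonal projection onto the span of the active modes. If $|\log(\gamma'/\gamma)|\le\sqrt L$, then

$$\mathbb E\|S_{\gamma'}-P\|_{\rm HS}^2\le\mathbb E\operatorname{tr}\big[(I-P)S_{\gamma'}+P(I-S_{\gamma'})\big]\le Cw.$$

### 3.2 Horizon and Profile

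The error curve of $P$ can be computed exactly. Attach to each eigenvalue an independent *delay* $X_j$. It is zero if $\mu_j$ is inactive. Otherwise, conditionally on $u=u(\mu_j)$,

$$\mathbb P(X_j=0)=1-u,\qquad\mathbb P(X_j=m)=u^2(1-u)^{m-1}\quad(m\ge1).$$

Let $F_1$ be the standard normal distribution function. For $\beta<1$, let $F_\beta$ be the distribution function of the centered $(1+\beta)$-stable variable $Z$ with

$$\mathbb Ee^{-sZ}=\exp\Big(\frac{\pi\beta}{\sin\pi\beta}\,s^{1+\beta}\Big),\qquad \operatorname{Re}s\ge0.$$

**Proposition 1 (Total delay).** The sum $\tau=\sum_jX_j$ has mean $t_*$, and:

1. $\mathbb E\|(I-P)\mathbf e_t\|^2=\mathbb P(\tau\le t)$ for every $t$.
2. $(\tau-t_*)/\sigma$ converges in law to $F_\beta$, with convergence of first absolute moments.

Since the error $w$ in Theorem 1 is smaller than the window $\sigma$, the regularized fit inherits this profile.

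**Theorem 2 (Cutoff).** Let $y$ be any deterministic or random trajectory, independent of the eigenvalues, with $v_t:=\mathbb E|y_t|^2\le1$. Let $\hat y$ be the fit (2).

1. For every $H$,
$$\Big|\,\mathbb E\|y-\hat y\|^2-\sum_{t_*<t\le H}v_t\,\Big|\le C\sigma .$$
2. If $v_t=1$ for all $t\le H$ and $(H-t_*)/\sigma\to\infty$, then
$$\max_{t\le H-\sigma}\Big|\,\mathbb E|y_t-\hat y_t|^2-F_\beta\Big(\frac{t-t_*}{\sigma}\Big)\Big|\longrightarrow0 .$$

Up to $O(\sigma)$, the risk is that of a predictor that is exact until $t_*$ and outputs zero afterwards. Part 2 covers every system started from an invariant measure, with its output normalized. An equilibrium, a limit cycle and a chaotic attractor all have the same error curve.

## 4 Limits on Learning Guarantees

### 4.1 The KKR Estimator

With $\boldsymbol\mu_j=(\mu_j^t)_{t\le H}$, the Koopman kernel on state trajectories is

$$K(x,x')=\sum_{j=1}^D\boldsymbol\mu_j\boldsymbol\mu_j^*\,k_j(x,x').\tag{5}$$

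Given a base kernel $k$, KKR uses $k_j(x,x')=\sum_{m,m'}c_{jm}\,k(x_m,x'_{m'})\,\overline{c_{jm'}}$. Following the normalization in the supplement of [1], we take $c_j$ to be the unit vector proportional to $(\mu_j^{-m})_{m\le H}$.

Fix $N$ training trajectories with $v_t:=N^{-1}\sum_i|y_t^{(i)}|^2\le1$. Scale $k$ and $\gamma$ by a common factor so that the base Gram matrix of the $N(H+1)$ training states has largest eigenvalue $1$. This does not change the estimator. Let $\lambda_-$ be the smallest eigenvalue of that matrix, $\hat y^{(i)}$ the KKR fits, and $\hat{\mathcal R}=N^{-1}\sum_i\|y^{(i)}-\hat y^{(i)}\|^2$.

**Corollary 1 (Cutoff for KKR).** For every base kernel,

$$\mathbb E\hat{\mathcal R}\ge\sum_{t_*<t\le H}v_t-C\sigma .$$

If $\lambda_-\ge e^{-\sqrt L}$, the matching upper bound holds with $+C\sigma$. If also $(H-t_*)/\sigma\to\infty$, then

$$\frac1N\sum_i\mathbb E\|\hat y^{(i)}-S_\gamma^Hy^{(i)}\|^2=o(\sigma).$$

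The last statement transfers the profile in Theorem 2 to KKR, after averaging over any fixed fraction of the window. The condition on $\lambda_-$ holds, for example, for distinct training states and a sufficiently short Gaussian lengthscale.

### 4.2 The Norm in the Generalization Bound

The next bound concerns the true risk $\mathcal R(M)=\mathbb E_{(x,y)}\|y-M(x)\|^2$, where $v_t=\mathbb E|y_t|^2\le1$. It allows any normalization of the invariance transform and any reweighting of the sampled eigenvalues.

**Corollary 2 (Norm lower bound).** Let the $k_j$ in (5) be arbitrary scalar kernels with $k_j(x,x)\le\kappa$, and let $M$ have RKHS norm at most $B$. Both the kernels and $M$ may depend on the eigenvalues and the training data. If $\kappa B^2\le e^L$, then

$$\mathbb E\mathcal R(M)\ge\sum_{t_*<t\le H}v_t-C\sigma .$$

In particular, let $\beta=1$, $v_t\equiv1$, $D/H\to\infty$ and $D/H^2\to0$. Then $\mathbb E\mathcal R(M)=o(H)$ requires

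$$B\sqrt\kappa\ \ge\ \exp\Big((1-o(1))\frac{H^2}{4D}\Big),\tag{6}$$

and the constant $1/4$ cannot be increased.

The leading term of [1, Theorem 3] is proportional to $BH\sqrt{\kappa/N}$, and its proof uses $\kappa$ as a bound on the eigenfunction kernels. For an accurate model, this term cannot be small unless $N\ge\exp((1-o(1))H^2/(2D))$. The bound therefore depends exponentially on the rank, through $B$.

## 5 Comparison of Sampling Schemes

For fixed $\gamma$ and $D\to\infty$, Theorem 2 and (4) give the following values. The horizons are correct up to $o(\sigma)$.

| Sampling | Horizon | Window | Profile |
|---|---|---|---|
| Uniform | $\sqrt{D\log D}$ | $\sqrt{D\log\log D}$ | Gaussian |
| $\beta=1/2$ | $D^{2/3}(2\log D)^{1/3}$ | $D^{2/3}$ | $3/2$-stable |
| $\beta<1$ | $D^{1/(1+\beta)}(\beta^{-1}\log D)^{\beta/(1+\beta)}$ | $D^{1/(1+\beta)}$ | $(1+\beta)$-stable |

**Mean kernel.** Under uniform sampling, $\mathbb E\Sigma_H=\operatorname{diag}(D/(t+1))_{t\le H}$. Replacing the sampled kernel by its mean would give a horizon of order $D/\gamma$. Kernel convergence at fixed $H$ does not detect the cutoff.

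**Roots of unity.** The $D$-th roots of unity with $D=H+1$ give $\Sigma_H=D\,\Pi_H$, so the relative error at every step is $\gamma/(D+\gamma)$. The cutoff is thus a cost of the sampling law, which other LTI predictors avoid.

**Van der Pol oscillator.** For $H=14$ and unit lengthscale, [1] reports risks of $6.46$ (uniform) and $4.10$ (boundary-biased) at $D=16$, and $0.78$ for both at $D=200$, in units of $10^{-2}$. Sixteen modes already span all such trajectories, so rank cannot explain these differences. Their ordering agrees with our results, although the sizes are too small to test the asymptotics.

## 6 Conclusion

Sampling eigenvalues from the disk limits the regularized fit to a horizon set by the rank, the ridge and the mass of the sampling law near the circle. We determined this horizon and the limiting error profile around it. Under uniform sampling, polynomial RKHS norms require $D=\Omega(H^2/\log H)$.

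The lower bounds hold for all base kernels. The matching upper bound for KKR concerns training trajectories and assumes a well-conditioned base Gram matrix. The profile for badly conditioned base kernels, and for training horizons that end inside the cutoff window, remains open.

---

# Supplementary Material

Appendix A collects facts about the Green function of the disk. Appendix B proves the results in the order stated. We ignore the null events that two eigenvalues coincide or that one lies on the circle $\{u=U\}$.

## A The Green Function and Smeared Charges

Put

$$\varrho(\mu,\nu)=\Big|\frac{\mu-\nu}{1-\bar\mu\nu}\Big|,\qquad g=-\log\varrho,\qquad\eta(\mu)=-\log|\mu|.$$

The function $\varrho$ is the pseudo-hyperbolic metric. We write $\mathbb E_{\rm a}f=\mathbb E[f(\nu)\mathbf 1\{u(\nu)\le U\}]$ for an independent sampled eigenvalue $\nu$. Jensen's formula and (3) give

$$\mathbb E_{\rm a}\,g(\mu,\cdot)=\mathbb E_{\rm a}\min\{\eta(\mu),\eta\},\qquad 2D\,\mathbb E_{\rm a}\eta=L.\tag{7}$$

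For $r\le1/10$,

$$\varrho(\mu,\nu)\le r\ \Rightarrow\ |u(\nu)-u(\mu)|\le3r\,u(\mu),\qquad \mathbb P(\varrho(\mu,\nu)\le r)\le Cr^2u(\mu)^{1+\beta}.\tag{8}$$

To see this, write $\nu=(\mu-\zeta)/(1-\bar\mu\zeta)$ with $|\zeta|\le r$. Then $u(\nu)=u(\mu)(1-|\zeta|^2)/|1-\bar\mu\zeta|^2$ and $|\nu-\mu|\le2r\,u(\mu)$. The sampling density with respect to area is $\beta u^{\beta-1}/\pi$.

We smear each charge over a circle that shrinks as the charge approaches $\{u=U\}$. Define

$$\delta(\mu)=\min\Big\{1,\frac{|u(\mu)-U|}U\Big\},\qquad \ell(\mu)=\log\frac{100}{\delta(\mu)},\qquad G_\mu=\min\{g(\mu,\cdot),\ell(\mu)\}.$$

The function $G_\mu$ is superharmonic, and constant on the disk $\mathbb B_\mu=\{\varrho(\mu,\cdot)\le\delta(\mu)/100\}$. By (8), this disk does not meet $\{u=U\}$.

On functions vanishing on the unit circle, use the Dirichlet inner product

$$\langle f,f'\rangle_\nabla=\frac1{2\pi}\int_{|\zeta|<1}\nabla f\cdot\nabla f'.$$

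For Lipschitz $f$,

$$\langle G_\mu,f\rangle_\nabla=\text{the mean of $f$ on $\partial\mathbb B_\mu$ under harmonic measure at $\mu$}.\tag{9}$$

For $\mu=0$ this follows by radial integration, and the general case follows by conformal invariance. Put $\tilde g(\mu,\nu)=\langle G_\mu,G_\nu\rangle_\nabla$.

**Lemma 2 (Smearing).** We have $\tilde g(\mu,\mu)=\ell(\mu)$ and $\tilde g\le g$. If exactly one of $\mu,\nu$ is active, then $\tilde g(\mu,\nu)=g(\mu,\nu)$. For active $\mu$,

$$D\,\mathbb E_{\rm a}\big[(g-\tilde g)(\mu,\cdot)^2\big]\le CL\,\delta(\mu)^2.\tag{10}$$

*Proof.* The first two claims follow from (9) and superharmonicity. If $\mathbb B_\mu$ and $\mathbb B_\nu$ are disjoint, then $G_\nu=g(\nu,\cdot)$ is harmonic on $\mathbb B_\mu$, so $\tilde g=g$. This covers points on opposite sides of $\{u=U\}$.

Suppose both points are active and their disks meet. Then $\varrho(\mu,\nu)\le(\delta(\mu)+\delta(\nu))/100$, and (8) gives $|\delta(\mu)-\delta(\nu)|\le3\varrho(\mu,\nu)$. Hence $\delta(\nu)\le2\delta(\mu)$. By the triangle inequality, $G_\nu\ge\log(25/\delta(\mu))$ on $\partial\mathbb B_\mu$. So every active pair satisfies

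$$0\le(g-\tilde g)(\mu,\nu)\le\log^+\frac{\delta(\mu)}{25\,\varrho(\mu,\nu)} .$$

By (8), the right side exceeds $x>0$ with probability at most $C\delta(\mu)^2U^{1+\beta}e^{-2x}$. Integrating and using (4) proves (10). ∎

## B Proofs of Theoretical Results

### Proofs for Section 3

**Proof of Lemma 1.** Subscripts $i,j$ denote evaluation at $\mu_i,\mu_j$. Let $J_0$ index the active eigenvalues. Expansion in principal minors and Cauchy's determinant formula give

$$\det(I+\Gamma^*\Gamma/\gamma')=\sum_{J\subseteq\{1,\dots,D\}}W(J),\qquad W(J)=\prod_{i\in J}\frac1{\gamma'u_i}\ \exp\Big(-\sum_{i\ne j\in J}g_{ij}\Big),$$

where pairs are ordered. Thus

$$\Delta(\gamma')=\log\sum_J\frac{W(J)}{W(J_0)}\ge0.\tag{11}$$

*Step 1: decoupling.* For a set $J$, put $s_i=\mathbf 1_J(i)-\mathbf 1_{J_0}(i)$. Then

$$\log\frac{W(J)}{W(J_0)}=\sum_is_i\Big(\log\frac1{\gamma'u_i}-2\sum_{j\in J_0\setminus\{i\}}g_{ij}\Big)-\sum_{i\ne j}s_is_jg_{ij}.$$

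If $s_is_j<0$, exactly one of the two points is active. By Lemma 2, for every $\chi$ in the Dirichlet space,

$$\sum_{i\ne j}s_is_jg_{ij}\ \ge\ \Big\|\sum_is_iG_i\Big\|_\nabla^2-\sum_i|s_i|\ell_i\ \ge\ 2\sum_is_i\langle G_i,\chi\rangle_\nabla-\|\chi\|_\nabla^2-\sum_i|s_i|\ell_i .$$

Define

$$h_i=\log\frac1{\gamma'u_i}-2\sum_{j\in J_0\setminus\{i\}}g_{ij}-2\langle G_i,\chi\rangle_\nabla .$$

The resulting bound on the sum in (11) factorizes:

$$\Delta(\gamma')\le\|\chi\|_\nabla^2+\sum_{i\notin J_0}\log(1+e^{\ell_i+h_i})+\sum_{i\in J_0}\log(1+e^{\ell_i-h_i}).\tag{12}$$

*Step 2: choice of $\chi$.* Let $\psi=\sum_{j\in J_0}G_j$, and let $\bar\psi$ be its expectation in the Dirichlet space. Put

$$Y=-\tfrac12\log(1-U)\in[U/2,U],\qquad \alpha=\log\frac1{\gamma'U}-L=\log\frac\gamma{\gamma'}-\log(bU).$$

Since $bU\asymp L^{1/(1+\beta)}$, we have $|\alpha|\le C\sqrt L$. Choose

$$\chi=\bar\psi-\psi+\frac\alpha{2Y}\min\{\eta,Y\}+\frac12\log^+\frac uU .$$

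By independence,

$$\mathbb E\|\psi-\bar\psi\|_\nabla^2\le D\,\mathbb E_{\rm a}\ell=t_*\int_0^1\log\frac{100}{1-x}\,d(x^\beta)\le Ct_*.$$

Radial integration shows that the other two terms have squared norms $\alpha^2/(4Y)$ and at most $1/(2U)$. Both are $O(L/U)=O(t_*)$. Hence $\mathbb E\|\chi\|_\nabla^2\le Ct_*$.

*Step 3: inactive eigenvalues.* For $i\notin J_0$, Lemma 2 and (7) give

$$\langle G_i,\psi\rangle_\nabla=\sum_{j\in J_0}g_{ij},\qquad\langle G_i,\bar\psi\rangle_\nabla=L/2 .$$

On $\mathbb B_{\mu_i}$ we have $\min\{\eta,Y\}=Y$, and $\log^+(u/U)\ge\log(u_i/U)-1$ by (8). The random sums in $h_i$ cancel, and (9) leaves

$$h_i\le2\log(U/u_i)+1.$$

Substituting $x=u_i/U$, the first sum in (12) therefore has expectation at most

$$t_*\int_1^\infty\log\Big(1+\frac{100e}{x^2\min\{1,x-1\}}\Big)\,d(x^\beta)\le Ct_*.$$

*Step 4: active eigenvalues.* Condition on an active $\mu_i$, and put

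$$R_i=\sum_{j\in J_0\setminus\{i\}}(g_{ij}-\tilde g_{ij}),\qquad\tilde R_i=R_i-\mathbb E[R_i\mid\mu_i].$$

By independence and (10), $\mathbb E[\tilde R_i^2\mid\mu_i]\le CL\delta_i^2$.

On $\mathbb B_{\mu_i}$, the function $\min\{\eta,Y\}=\eta$ is harmonic and $\log^+(u/U)=0$. So (9) gives

$$h_i=\log\frac1{\gamma'u_i}-2R_i+2\ell_i-2D\,\mathbb E_{\rm a}\tilde g(\mu_i,\cdot)-\frac{\alpha\eta_i}Y .$$

The first term is at least $L+\alpha$. Since $g\ge\tilde g$, (7) gives

$$\mathbb E[R_i\mid\mu_i]+D\,\mathbb E_{\rm a}\tilde g(\mu_i,\cdot)\le D\,\mathbb E_{\rm a}g(\mu_i,\cdot)=\frac L2-D\,\mathbb E_{\rm a}(\eta-\eta_i)_+ .$$

Consequently,

$$\ell_i-h_i\le2\tilde R_i-2D\,\mathbb E_{\rm a}(\eta-\eta_i)_++|\alpha|(1-\eta_i/Y).$$

For $u\ge u_i$ we have $2(\eta-\eta_i)\ge u-u_i$, and $u$ has density at least $\beta U^{\beta-1}$ on $(0,U]$. Also, (3) gives $L\le2\beta DU^{1+\beta}$. Therefore

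$$2D\,\mathbb E_{\rm a}(\eta-\eta_i)_+\ge\tfrac12\beta DU^{1+\beta}\delta_i^2\ge L\delta_i^2/4 .$$

Next, $Y-\eta_i\le U-u_i$, so

$$|\alpha|(1-\eta_i/Y)\le C\sqrt L\,\delta_i\le L\delta_i^2/8+C.$$

Together these give

$$\ell_i-h_i\le C+2\tilde R_i-L\delta_i^2/8 .$$

Using $\log(1+e^x)\le\log2+x_+$ and $(x-c)_+\le x^2/(4c)$, we obtain

$$\mathbb E\big[\log(1+e^{\ell_i-h_i})\mid\mu_i\big]\le C+\frac{8\,\mathbb E[\tilde R_i^2\mid\mu_i]}{L\delta_i^2}\le C.$$

Since $\mathbb E|J_0|=t_*$, the last sum in (12) has expectation at most $Ct_*$. ∎

**Proof of Theorem 1.** Write $S=S_{\gamma'}$. By (11), $\Delta$ is a nonnegative convex function of $\log(1/\gamma')$. Its derivative is $\operatorname{tr}S-|J_0|$. Comparing with secants gives

$$\sqrt L\,\big|\operatorname{tr}S-|J_0|\big|\le\Delta(\gamma'e^{\sqrt L})+\Delta(\gamma'e^{-\sqrt L}).\tag{13}$$

Let $Q=(I-P)\Gamma\Gamma^*(I-P)$. For $J\supseteq J_0$, the Gram determinant of the modes in $J$ is that of $J_0$ times that of the remaining modes projected by $I-P$. Hence

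$$0\le\log\det(I+Q/\gamma')=\log\sum_{J\supseteq J_0}\frac{W(J)}{W(J_0)}\le\Delta(\gamma').$$

This function is also convex in $\log(1/\gamma')$, with derivative $\operatorname{tr}Q(Q+\gamma'I)^{-1}$. Apply Jensen's inequality to the concave function $x/(x+\gamma')$, in an eigenbasis of $Q$ on the range of $I-P$. With the secant bound, this gives

$$\operatorname{tr}(I-P)S\le\operatorname{tr}Q(Q+\gamma'I)^{-1}\le\frac{\Delta(\gamma'e^{-\sqrt L})}{\sqrt L}.\tag{14}$$

Now $\operatorname{tr}P(I-S)=|J_0|-\operatorname{tr}S+\operatorname{tr}(I-P)S$. So (13), (14) and Lemma 1 prove the trace bound. The Hilbert–Schmidt bound follows from $S^2\preceq S$. ∎

**Proof of Proposition 1.** An active delay has conditional mean $1$, so $\mathbb E\tau=t_*$.

*Part 1.* Identify $\ell^2$ with the Hardy space through $\mathbf e_t\mapsto\omega^t$. Mode $j$ becomes $1/(1-\mu_j\omega)$, the reproducing kernel at $\bar\mu_j$. The range of $I-P$ thus consists of the functions vanishing at all active $\bar\mu_j$. It has the orthonormal basis $(\omega^m\Theta)_{m\ge0}$, where

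$$\Theta=\prod_{j\in J_0}\theta_{\mu_j},\qquad\theta_\mu(\omega)=\frac{\omega-\bar\mu}{1-\mu\omega}=-\bar\mu+u(\mu)\sum_{m\ge1}\mu^{m-1}\omega^m .$$

Writing $\Theta_m$ for the Taylor coefficients, we get $\|(I-P)\mathbf e_t\|^2=\sum_{m\le t}|\Theta_m|^2$.

For $|\zeta|=1$, the series $\sum_m|\Theta_m|^2\zeta^m$ is the mean of $\Theta(\zeta\omega)\overline{\Theta(\omega)}$ over $|\omega|=1$. For fixed $\omega$, this is a product of $D$ independent factors, with inactive eigenvalues contributing $1$. Each factor depends only on $\zeta$ and $\mu_j\omega$.

By rotation invariance, the expectation of a factor does not depend on $\omega$. It can therefore be computed by averaging over $\omega$ first. The squared coefficients of $\theta_\mu$ are exactly the delay probabilities, so this expectation is $\mathbb E\zeta^{X_j}$. Hence $\mathbb E|\Theta_m|^2=\mathbb P(\tau=m)$.

*Part 2.* Fix $s\ne0$ with $\operatorname{Re}s\ge0$, and put $\xi=e^{s/\sigma}-1$. In this part, implied constants may depend on $s$. Summing the geometric series gives

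$$\mathbb Ee^{-s\tau/\sigma}=\Big(1-\xi U^\beta+\xi^2\int_0^U\frac{d(x^\beta)}{x+\xi}\Big)^D .$$

Since $\sigma\xi\to s$, eventually $|x+\xi|\ge(x+|\xi|)/2$ for all $x\ge0$. The bracket is then $1+O(U^\beta/\sigma)$, and

$$\mathbb Ee^{-s(\tau-t_*)/\sigma}=\exp\Big(D\xi^2\int_0^U\frac{d(x^\beta)}{x+\xi}+O(t_*/\sigma^2)\Big).$$

The error term vanishes because $t_*\le D=o(\sigma^2)$.

For $\beta=1$, we have $U\sigma\asymp\sqrt{L\log L}$, and the main term is

$$D\xi^2\log(1+U/\xi)\longrightarrow s^2/2.$$

For $\beta<1$, we have $D=\sigma^{1+\beta}$ and $U\sigma\to\infty$. Rescaling $x$ by $\sigma$ and applying dominated convergence, the main term tends to

$$s^2\int_0^\infty\frac{d(x^\beta)}{x+s}=\frac{\pi\beta}{\sin\pi\beta}\,s^{1+\beta}.$$

Imaginary $s$ gives convergence in law. Taking $s=1$ shows that the negative parts of $(\tau-t_*)/\sigma$ are uniformly integrable. These variables and their limit are centered, so their first absolute moments converge. ∎

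In particular, once $L_0$ is large enough,

$$\mathbb E|\tau-t_*|\le C\sigma,\qquad\mathbb E(\tau-H)_+=o(\sigma)\quad\text{if }(H-t_*)/\sigma\to\infty.\tag{15}$$

**Proof of Theorem 2.**

*Step 1: reduction to diagonal entries.* Multiplying all eigenvalues by a unimodular $\zeta$ multiplies the $(t,m)$ entry of $S_\gamma^H$ by $\zeta^{t-m}$. By rotation invariance, $S_\gamma^H$ and its square have diagonal expectations. Likewise, distinct entries in a row of $I-S_\gamma^H$ are orthogonal random variables.

Put $\mathcal E_t=\mathbb E\|(I-S_\gamma^H)\mathbf e_t\|^2$. It follows that

$$\mathbb E\|y-\hat y\|^2=\sum_{t\le H}v_t\mathcal E_t,\qquad\text{and}\qquad\mathbb E|y_t-\hat y_t|^2=\mathcal E_t\ \text{ if }v\equiv1 .$$

Define $a_t^H(\gamma')=\mathbb E\langle\mathbf e_t,(I-S_{\gamma'}^H)\mathbf e_t\rangle$. The functions $\phi_\gamma(x)=\gamma/(x+\gamma)$ satisfy $2\phi_{\gamma/2}-\phi_\gamma\le\phi_\gamma^2\le\phi_\gamma$ on $[0,\infty)$. Hence

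$$2a_t^H(\gamma/2)-a_t^H(\gamma)\le\mathcal E_t\le a_t^H(\gamma).$$

It therefore suffices to prove, for every $\gamma'$ with $|\log(\gamma'/\gamma)|\le\sqrt L$, that

$$\sum_{t\le H}\big|a_t^H(\gamma')-\mathbf 1\{t>t_*\}\big|\le C\sigma,\tag{16}$$

and that $a_t^H(\gamma')$ has the profile in part 2. From now on we suppress $\gamma'$.

*Step 2: comparison inequalities.* The number $a_t^H$ is the expected minimum of (2) for $y=\mathbf e_t$. This minimum increases with $H$. Replacing each $z_j$ by $\mu_jz_j$ advances the rollout by one step without increasing $\|z\|$. Thus

$$a_t^H\le a_t^{H+1}\le a_t^\infty,\qquad a_t^H\le a_{t+1}^{H+1},\qquad a_t^\infty\le a_{t+1}^\infty.\tag{17}$$

Since $\Gamma^*\Pi_H\Gamma\preceq\Gamma^*\Gamma$, and by Theorem 1,

$$\mathbb E\operatorname{tr}S^H\le\mathbb E\operatorname{tr}S=t_*+O(w).\tag{18}$$

Put $p_t=\mathbb P(\tau\le t)$. Theorem 1 and Proposition 1 give

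$$\sum_t(a_t^\infty-p_t)^2\le Cw.\tag{19}$$

Every $A\succeq0$ satisfies $A\preceq2PAP+2(I-P)A(I-P)$. Apply this to $I-S$ and to $S$, and use Theorem 1. For every set $\mathcal T$ of times,

$$\sum_{t\in\mathcal T}a_t^\infty\le2\sum_{t\in\mathcal T}p_t+Cw,\qquad\sum_{t\in\mathcal T}(1-a_t^\infty)\le2\sum_{t\in\mathcal T}(1-p_t)+Cw.\tag{20}$$

*Step 3: location.* By (17), (20) and (15),

$$\sum_{t\le\min\{H,t_*\}}a_t^H\le2\,\mathbb E(t_*-\tau)_++2+Cw\le C\sigma .$$

If $H>t_*$, combining this with (18) gives

$$\sum_{t_*<t\le H}(1-a_t^H)=\mathbb E\operatorname{tr}S^H-\sum_{t\le t_*}(1-a_t^H)\le C\sigma .$$

This proves (16), and hence part 1.

*Step 4: profile.* Let $H'$ satisfy $(H'-t_*)/\sigma\to\infty$. By (18), (20) and (15),

$$0\le\sum_{t\le H'}(a_t^\infty-a_t^{H'})\le\sum_{t>H'}(1-a_t^\infty)\le2\,\mathbb E(\tau-H')_++Cw=o(\sigma).\tag{21}$$

Fix $\varepsilon\in(0,1)$, and take $m=\lceil\varepsilon\sigma\rceil$ and $H'=H-m$. For $m\le t\le H'$, (17) gives

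$$\frac1m\sum_{j=1}^ma_{t-j}^{H'}\le a_t^H\le\frac1m\sum_{j=1}^ma_{t+j}^\infty .$$

Apply (21), then (19) with the Cauchy–Schwarz inequality. Since $w/m\to0$, uniformly in $t$,

$$p_{t-m}-o(1)\le a_t^H\le p_{t+m}+o(1).$$

For $t<m$ the upper bound is unchanged and the lower bound is trivial. The function $F_\beta$ is continuous, so Proposition 1 gives $\sup_t|p_t-F_\beta((t-t_*)/\sigma)|\to0$. Letting $\varepsilon\downarrow0$ proves part 2. ∎

### Proofs for Section 4

**Proof of Corollary 1.** The $N\times N$ Gram matrix of each $k_j$ is a compression of the base Gram matrix by an isometry. Its spectrum therefore lies in $[\lambda_-,1]$, and the Gram matrix $\mathbf K$ of (5) satisfies

$$\lambda_-I_N\otimes\Sigma_H\preceq\mathbf K\preceq I_N\otimes\Sigma_H .$$

KKR multiplies the stacked outputs by $\mathbf S_\gamma=\mathbf K(\mathbf K+\gamma I)^{-1}$, which is operator monotone in $\mathbf K$.

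Put $\varepsilon=e^{-\sqrt L}$. In the identity

$$\phi_{\varepsilon\gamma}(x)=\min_c\{(1-c\sqrt x)^2+\varepsilon\gamma c^2\},$$

the choice $c=\sqrt x/(x+\gamma)$ gives $\phi_{\varepsilon\gamma}\le\phi_\gamma^2+\varepsilon(1-\phi_\gamma)$. Therefore

$$(I-\mathbf S_\gamma)^2\succeq I-\mathbf S_{\varepsilon\gamma}-\varepsilon\mathbf S_\gamma\succeq I_N\otimes\big(I-S_{\varepsilon\gamma}^H-\varepsilon S_\gamma^H\big).$$

The right side has a diagonal expectation. Now (16), (18) and $\varepsilon t_*\le w$ give the lower bound.

If $\lambda_-\ge\varepsilon$, then

$$(I-\mathbf S_\gamma)^2\preceq I-\mathbf S_\gamma\preceq I_N\otimes(I-S_{\gamma/\varepsilon}^H),$$

and (16) gives the upper bound.

Finally, $A=I_N\otimes S_\gamma^H-\mathbf S_\gamma$ satisfies $0\preceq A\preceq I$, so

$$A^2\preceq A\preceq I_N\otimes(S_\gamma^H-S_{\gamma/\varepsilon}^H).$$

The mean squared difference of the fits is thus at most $\mathbb E\operatorname{tr}S_\gamma^H-\mathbb E\operatorname{tr}S_{\gamma/\varepsilon}^H$. By (18) and (21), both traces equal $t_*+o(\sigma)$. ∎

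**Proof of Corollary 2.** By the description of the RKHS of a sum of kernels, $M=\sum_j\boldsymbol\mu_jz_j(\cdot)$ with $\sum_j\|z_j\|_{k_j}^2\le B^2$. Hence $M(x)=\Pi_H\Gamma z(x)$ with $\|z(x)\|^2\le\kappa B^2\le e^L$. Since $\gamma=be^{-L}$, comparison with the minimum in (2) gives

$$\|y-M(x)\|^2\ge\langle y,(I-S_\gamma^H)y\rangle-b .$$

Take expectations, and use (16) and $b\le\sigma$. This proves the first claim.

For (6), fix $\varepsilon\in(0,1)$ and put $L=(1-\varepsilon)H^2/(2D)$. Then $L\to\infty$ and $U\to0$, so $t_*\sim\sqrt{1-\varepsilon}\,H$ and $\sigma=o(H)$. If $\kappa B^2\le e^L$, the expected risk is at least $(1-\sqrt{1-\varepsilon}-o(1))H$. This proves (6).

For sharpness, take the constant output $y_t=1$, the kernels $k_j\equiv1$, and $L=(1+\varepsilon)H^2/(2D)$. Eventually $t_*>H$, so by (16) the expected minimum of (2) is at most $C\sigma=o(H)$. Its minimizer satisfies

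$$\mathbb E\|z\|^2\le C\sigma/\gamma=Ce^L\sqrt{\log L}.$$

Replace $z$ by zero when $\|z\|^2>Le^L$, an event of probability $o(1)$ by Markov's inequality. The resulting model has expected risk $o(H)$ and norm at most $\sqrt L\,e^{L/2}$. Since $\varepsilon$ is arbitrary, the constant $1/4$ is sharp. ∎
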